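# Sharp finite element rates for the variograms of rough intrinsic Whittle–Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variogram determines both an intrinsic Gaussian field and the associated Brown–Resnick process, so it is the natural target when either is approximated by finite elements. We determine how accurate such an approximation can be for intrinsic Whittle–Matérn fields of smoothness $0<\nu<1$ in dimension $d\le3$. The error is measured in $L_2$, and the law of the weights is unrestricted. Away from the boundary, the best order for linear elements on quasi-uniform meshes of width $\delta$ is $\delta^{(8\nu+2d)/(d+4)}$. We find the exact order there for every polynomial degree and, if $2\nu+d/2>1$, for the best mesh with a given number of simplices. For linear elements on quasi-uniform meshes we also find the exact order up to a Neumann boundary and, away from the boundary with $\nu<d/2$, for the extremal correlation function. The rate stated by Bolin, Braunsteins, Engelke and Huser (2025) for linear elements cannot be reached by any weights for these fields, and it fails by a logarithm at $\nu=1$.

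## 1. Introduction

The variogram $\gamma(x,y)=\mathrm{Var}\{u(x)-u(y)\}$ is the basic parameter of an intrinsic Gaussian field $u$. It gives the kriging weights in geostatistics, and it determines the Brown–Resnick processes used for spatial extremes (Kabluchko et al., 2009). For large data sets, $u$ is replaced by a field with finitely many random weights, whose variogram should be close to $\gamma$.

In the SPDE approach of Lindgren et al. (2011), the replacement is a finite element field. Bolin et al. (2025) extended this approach to the intrinsic Whittle–Matérn fields, which solve
$$(-\Delta)^{\beta/2}(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W\tag{1}$$
for Gaussian white noise $\mathcal W$ and have smoothness $\nu=\alpha+\beta-d/2$. Put $s=2\nu+d/2$. Their Theorem 3.1 states that linear elements of width $\delta$, combined with sufficiently accurate rational approximations, give a variogram error of order $\delta^{\min\{s-\varepsilon,2\}}$ in $L_2$.

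That order is known for *covariance* functions (Cox and Kirchner, 2020; Bolin et al., 2024), also with mass lumping (Almeida-Sousa et al., 2026). Lower bounds based on the dimension of the approximating space are sharp for covariances when $s\le2$, and for mean-square errors (see, e.g., Pryer, 2026). A variogram, however, also involves the diagonal of the covariance, which the $L_2$ norm does not control. The uniform covariance bounds of Cox and Kirchner (2020), proved under Dirichlet conditions, do control it, but only at order $\delta^{2\nu-\varepsilon}$. This leaves three questions: (1) which exponent between $2\nu$ and $s$ the best weights achieve; (2) whether other meshes help; and (3) whether a higher polynomial degree closes the gap.

In this paper, we answer these questions for $0<\nu<1$ and $d\le3$, in regions away from the boundary of the domain of (1). For linear elements, the optimal exponent is
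$$\frac{8\nu+2d}{d+4}\ \text{ on quasi-uniform meshes,}\qquad \frac{4\nu+2d}{d+2}\ \text{ on the best mesh with }\delta^{-d}\text{ simplices},$$
where the second statement assumes $s>1$. Both lie strictly between $2\nu$ and $\min\{s,2\}$. We find the corresponding exponents for every degree $p$. They remain below $s$, by an amount of order $p^{-\log_2(2+4\nu/d)}$. The lower bounds also hold on the whole domain, so Theorem 3.1 of Bolin et al. (2025) is incorrect for these fields, and no change of weights repairs it.

Some of the effects behind these results are familiar. Sonthalia et al. (2021) showed that the discarded trace can dominate the error of multidimensional scaling. Sikorski et al. (2024) study the oscillating variance of basis function models, and Daon and Stadler (2018) study its distortion near a boundary. Finley et al. (2009) and Sang and Huang (2012) restore lost variance with an independent short-range component, an idea that we use. What is new here is the exact cost of these effects when the field must remain piecewise polynomial.

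Section 2 states the approximation problem, and Section 3 gives the optimal rates. Section 4 treats the extremal correlation function, and Section 5 discusses what remains open. The proofs are in five appendices.

## 2. Intrinsic fields and finite element fields

In this section we recall the model, define the best approximation errors and examine the Galerkin weights.

### 2.1. The variogram

Throughout, $d\le3$, $\kappa,\tau>0$, $\beta\ge0$, $\alpha\in\mathbb R$ and $0<\nu\le1$. The region of interest $\mathcal D$ is a bounded open convex polytope, and (1) is posed on a domain $\mathcal O\supseteq\mathcal D$. Let $\phi_0(\xi)=\tau^{-2}|\xi|^{-2\beta}(\kappa^2+\xi^2)^{-\alpha}$. If $\mathcal O$ is a bounded open convex polytope with Neumann eigenpairs $(\lambda_j,e_j)$, where $\lambda_1=0$, then
$$\gamma(x,y)=\sum_{j\ge2}\phi_0(\sqrt{\lambda_j})\{e_j(x)-e_j(y)\}^2.\tag{2}$$
We also allow $\mathcal O=\mathbb R^d$ with $\beta<1+d/2$, in which case
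$$\gamma(x,y)=2(2\pi)^{-d}\int\{1-\cos(\omega\cdot(x-y))\}\,\phi_0(|\omega|)\,d\omega.$$
We consider two settings. Either $\mathcal O=\mathcal D$, as in the theorem of Bolin et al. (2025), or the domain is *extended*, meaning $\overline{\mathcal D}\subset\mathcal O$. The second is the usual choice in applications and includes the stationary model.

### 2.2. Best approximation

For a triangulation $\mathcal T$ of $\mathcal D$, let $V_p(\mathcal T)$ be the space of continuous piecewise polynomials of degree at most $p$. A family $(\mathcal T_\delta)$ is quasi-uniform if every simplex has diameter at most $\delta$ and contains a ball of radius $c\delta$. We write $\gamma_v$ and $\rho_v$ for the variogram and covariance of a field $v$.

**Definition 2.1.** Let
$$\mathcal E_p(\mathcal T)=\inf_v\|\gamma-\gamma_v\|_{L_2(\mathcal D\times\mathcal D)},$$
where $v$ ranges over all centered Gaussian fields with paths in $V_p(\mathcal T)$. Let $\mathcal E_p^*(N)$ be the infimum of $\mathcal E_p(\mathcal T)$ over all triangulations with at most $N$ simplices, of any shapes.

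Only second moments enter, so non-Gaussian weights give the same infima. All estimates below are for small $\delta$ or large $N$. Constants in $\lesssim$ and $\asymp$ may depend on the model, the domains, $p$ and the quasi-uniformity constant.

### 2.3. The Galerkin weights

If $\rho$ is the covariance of a field with variogram $\gamma$, then
$$(\gamma-\gamma_v)(x,y)=(\rho-\rho_v)(x,x)+(\rho-\rho_v)(y,y)-2(\rho-\rho_v)(x,y).\tag{3}$$
The last step in the proof of Theorem 3.1 of Bolin et al. (2025) bounds the $L_2$ norm of (3) by a multiple of that of its final term. This step fails.

**Example 2.2.** For $d=1$, $\alpha=0$ and $\beta=\tau=1$, we have $\gamma(x,y)=|x-y|$, and the Galerkin field with linear elements is interpolated Brownian motion. If $x$ and $y$ have relative positions $t,t'\in[0,1]$ in different cells of a uniform mesh, the error is $\delta\{t(1-t)+t'(1-t')\}$. Its order is $\delta$, whereas $s=3/2$.

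In general, the Galerkin variogram $\gamma_G$ is obtained by using the discrete eigenpairs in (2). Suppose that $\mathcal O=\mathcal D$, $\alpha\ge0$ and $\dim V_p(\mathcal T)=n$. Discrete eigenvalues are at least the exact ones, and $\phi_0$ is decreasing. Weyl's law therefore gives
$$\iint(\gamma-\gamma_G)\ge2|\mathcal D|\sum_{j>n}\phi_0(\sqrt{\lambda_j})\gtrsim n^{-2\nu/d}.\tag{4}$$
Thus the Galerkin exponent is at most $2\nu$, whatever the degree.

## 3. Optimal rates

### 3.1. Arbitrary degree and arbitrary meshes

The degree enters the rates through one number.

**Definition 3.1.** Let $\sigma=2+4\nu/d$. Define $\Lambda(t)=1+(\sigma-1)(t-1)$ for $t\ge1$, and $\Lambda(t)=\Lambda(2t)/\sigma$ for $0<t<1$. With $q=\lfloor p/2\rfloor$, put
$$\theta_1=1,\qquad\theta_p=\Lambda(1/q)/\Lambda(p/q)\quad(p\ge2).$$

For example, $\theta_{2^k}=\sigma^{-k}$ and $\theta_3=1/(2\sigma-1)$. In general $\theta_p\asymp p^{-\log_2\sigma}$, uniformly in $p$.

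**Theorem 3.2.** *Let $d\le3$, $0<\nu<1$ and $p\ge1$, and put*
$$r_p=\frac{s}{1+\theta_pd/4},\qquad r_p^*=\frac{s}{1+\theta_p(s-1)/\sigma}.$$
*If the domain is extended, then*

1. *$\mathcal E_p(\mathcal T_\delta)\asymp\delta^{r_p}$ for every quasi-uniform family;*
2. *$\mathcal E_p^*(N)\asymp N^{-r_p^*/d}$, provided that $s>1$.*

*The two lower bounds also hold if $\mathcal O=\mathcal D$.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. The condition $s>1$ excludes only $d=1$ with $\nu\le1/4$. Table 1 gives some values.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $s$ |
|---|---|---|---|---|---|
| $d=1$, $r_p$ | 6/5 | 24/17 | 42/29 | 96/65 | 3/2 |
| $d=1$, $r_p^*$ | 4/3 | 16/11 | 28/19 | 64/43 | 3/2 |
| $d=2$, $r_p$ | 4/3 | 12/7 | 20/11 | 36/19 | 2 |
| $d=2$, $r_p^*$ | 3/2 | 9/5 | 15/8 | 27/14 | 2 |

*Table 1. Optimal exponents for $\nu=1/2$ on an extended domain.*

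The exponent $r_1$ has a simple informal explanation. If $v=\sum_iW_i\varphi_i$ with hat functions $\varphi_i$, then
$$\mathrm{Var}\,v=\sum_i\varphi_i\mathrm{Var}\,W_i-\sum_{i<j}\varphi_i\varphi_j\mathrm{Var}(W_i-W_j).\tag{5}$$
The variance therefore dips inside each simplex, and the dip is shallow only if $v$ is smooth. Smoothing $u$ at a scale $\ell$ and restoring the lost variance leaves a dip of order $\delta^2\ell^{2\nu-2}$ and a covariance error of order $\ell^s$. These balance at $\ell=\delta^{4/(d+4)}$. The optimal construction is thus smooth across many mesh cells.

With higher degrees, the dip can be cancelled by a term correlated with the large scales of the field. The variance of that term is a new and smaller defect of twice the degree. This doubling produces the recursion for $\Lambda$.

The gain from $r_p$ to $r_p^*$ comes from thin simplices, which imitate jumps. The proof shows that, under the assumptions of part 2, $r_p^*$ is also the exact exponent for discontinuous elements on quasi-uniform meshes.

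### 3.2. The boundary and the critical smoothness

For linear elements, we also obtain the exact order in the setting of Bolin et al. (2025).

**Theorem 3.3.** *Let $d\le3$, $0<\nu<1$ and $\mathcal O=\mathcal D$. For every quasi-uniform family,*
$$\mathcal E_1(\mathcal T_\delta)\asymp\delta^{\min\{(8\nu+2d)/(d+4),\ 2\nu+1/2\}}.$$

The second exponent comes from a boundary layer in the variance. It is the smaller one exactly when $\nu<3/4-1/d$. Both exponents exceed $2\nu$, so by (4) the Galerkin weights have suboptimal order when $\alpha\ge0$.

**Theorem 3.4.** *Let $d\le3$ and $\nu=1$, and let the domain be extended or $\mathcal O=\mathcal D$. Then $\mathcal E_1(\mathcal T_\delta)\asymp\delta^2\log(1/\delta)$ for every quasi-uniform family, and $\mathcal E_1^*(N)\asymp N^{-2/d}\log N$.*

This covers $d=2$ and $\alpha=\beta=1$, the model that predicted best in the marine heat wave study of Bolin et al. (2025). Both theorems are proved in Appendix D.

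**Remark 3.5.** Mass lumping and rational approximation change only the law of the weights, so the lower bounds of this section apply to them. These bounds also hold with $\gamma_v+\eta$ in place of $\gamma_v$, for any constant nugget $\eta\ge0$. They do not conflict with the covariance estimates of Bolin et al. (2025).

## 4. Spatial extremes

The Brown–Resnick process with variogram $\gamma$ has extremal correlation function $\chi=2-2\Phi(\sqrt\gamma/2)$, where $\Phi$ is the standard normal distribution function. Let $\chi_v$ correspond to $\gamma_v$. The square root magnifies errors at short distances, which changes the optimal amount of smoothing.

**Theorem 4.1.** *Let $d\le3$ and $0<\nu<\min\{1,d/2\}$, and let the domain be extended. For every quasi-uniform family,*
$$\inf_v\|\chi-\chi_v\|_{L_2(\mathcal D\times\mathcal D)}\asymp\delta^{(4\nu+2d)/(d+4-2\nu)},$$
*where $v$ ranges over all centered Gaussian fields with paths in $V_1(\mathcal T_\delta)$.*

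The proof is in Appendix E. For a planar model with $\nu=1/2$, the best order is $\delta^{6/5}$ for the extremal correlation, compared with $\delta^{4/3}$ for the variogram.

## 5. Discussion

**Summary.** For $0<\nu<1$ and $d\le3$, the accuracy of a finite element variogram is limited by the fact that the variance of the field is piecewise polynomial. Away from the boundary, we have determined this limit for every degree. No fixed degree reaches the exponent $2\nu+d/2$.

**Avenues for sparse approximation.** Our constructions are explicit, but we do not claim that their weights have sparse precision matrices. Whether sums of Markov fields reach the same orders is open. A location-dependent nugget or a normalized basis leaves the class of Definition 2.1, and the lower bounds give a reason to consider these modifications.

**Remaining cases.** We have not determined the order up to the boundary for $p\ge2$, or for free meshes when $\nu<1$. Free meshes with $s\le1$, higher degrees at $\nu=1$, and the range $\nu>1$ are also not treated.

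## Appendix A. Details on the fields and the scales

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the mean-square norm and inner product of random variables, and $\|\cdot\|_2$ for $L_2$ norms in the spatial variables.

Let $H=\sqrt{-\Delta}$. We use finite propagation speed in the manner of Cheeger et al. (1982). If $\zeta$ is even and $\hat\zeta$ is supported in $[-t,t]$, then the kernel of $\zeta(H)$ at $(x,\cdot)$ is supported within distance $t$ of $x$. It depends only on the part of $\mathcal O$ within that distance.

**Lemma A.1.** *There is a centered Gaussian field $u$ with variogram $\gamma$ and covariance*
$$\rho(x,y)=R(x-y)+k(x,y),\qquad R(h)=\int e^{i\omega\cdot h}f(\omega)\,d\omega.$$
*Here $k\in C^\infty(\mathcal O\times\mathcal O)$, and $f$ is smooth, positive, radial and equal to $(2\pi)^{-d}\phi_0(|\omega|)$ for large $|\omega|$. There are also variables $Z_g$, linear in $g\in C_c^\infty(\mathcal O)$ and jointly Gaussian with $u$, such that*
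$$\langle Z_g,u(x)\rangle=g(x),\qquad\|Z_g\|^2\lesssim l^{-2\nu-d}\big(\|g\|_2^2+l^8\|\Delta^2g\|_2^2\big)\quad(0<l\le1).\tag{6}$$

*Proof.* Suppose that $\mathcal O$ is bounded. Take a smooth, even, positive $\phi$ equal to $\phi_0$ for $|\xi|\ge\sqrt{\lambda_2}$. Put $u=\phi^{1/2}(H)\mathcal W$ and $f=(2\pi)^{-d}\phi(|\cdot|)$.

The transform $\hat\phi$ is smooth and rapidly decreasing away from zero. For each $t>0$, we can therefore write $\phi$ as a Schwartz function plus a function whose transform is supported in $[-t,t]$. The first part has a smooth kernel both on $\mathcal O$ and on $\mathbb R^d$. The two kernels of the second part agree at distance more than $t$ from $\partial\mathcal O$. Hence $k$ is smooth.

If $\mathcal O=\mathbb R^d$, take $\phi\le\phi_0$ with equality for $|\xi|\ge1$. Add to $\phi^{1/2}(H)\mathcal W$ an independent intrinsic field with spectrum $\phi_0-\phi$, pinned at the origin. That spectrum has compact support, so the added covariance is smooth.

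In both cases let $Z_g=\mathcal W(\phi^{-1/2}(H)g)$. Then (6) follows from $1/\phi(\xi)\lesssim l^{-2\nu-d}(1+l^8\xi^8)$. ∎

Rescaling shows that $R(0)-R(h)\sim c|h|^{2\nu}$ as $h\to0$ if $\nu<1$. It also gives, for Schwartz functions $\zeta$,
$$\int|\omega|^n|\zeta(l\omega)|f(\omega)\,d\omega\lesssim l^{2\nu-n}\qquad(n>2\nu,\ 0<l\le1).\tag{7}$$
Fix a smooth radial $\psi\ge0$, supported in the ball of radius $1/2$, with $\int\psi=1$ and $\hat\psi\ge0$. Write $\psi_l=l^{-d}\psi(\cdot/l)$.

The lower and upper bounds use the same scales. Let $\nu<1$. Put $F_j=\Lambda(j/q)/\Lambda(p/q)$ for $1\le j\le p$, with $F_1=1$ if $p=1$. Thus $F_1=\theta_p$ and $F_p=1$. For small $\ell>0$, define
$$\epsilon=\ell^s,\qquad\ell_j=\ell^{1-F_j},\qquad X_j=\epsilon\,\ell_j^{-d/2}=\ell^{2\nu+F_jd/2}.$$
We treat two cases in parallel:

- **Case Q** (quasi-uniform meshes): $a=\theta_pd/4$ and $L=\ell$.
- **Case F** (free meshes, $s>1$): $a=\theta_p(s-1)/\sigma$ and $L=\ell^{1-\theta_p/\sigma}$.

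With $\delta_0=\ell^{1+a}$, we have $\epsilon=\delta_0^{r_p}$ in Case Q and $\epsilon=\delta_0^{r_p^*}$ in Case F.

**Lemma A.2.**

*(a) The sequence $(X_j)$ is decreasing and log-concave, is geometric for $\max\{q,1\}\le j\le p$, and ends at $X_p=\epsilon$. Moreover, $X_j^2\ell_j^{-2\nu}=X_{2j}$ for $j\le q$, and $X_j^2\ell_j^{-2\nu}\le X_{j+1}$ for $j<p$.*

*(b) In both cases $\delta_0^2L^{2\nu-2}=X_1$. In Case F, $\delta_0L^{s-1}=\epsilon$.*

*(c) As $\ell\to0$, $\delta_0^{j+1}\ell_j^{2\nu-j-1}=o(X_j)$ for $1\le j\le p$. Equivalently, $\delta_0^{j+1}\ell_j^{s-j-1}=o(\epsilon)$.*

*Proof.* Since $\sigma>2$, the function $\Lambda$ is increasing and convex. It satisfies $\Lambda(2t)\le\sigma\Lambda(t)$, with equality for $t\le1$. Together with $X_j^2\ell_j^{-2\nu}=\ell^{2\nu+\sigma F_jd/2}$, this proves (a). Part (b) follows by substitution.

Part (c) says that $(j+1)a>(s-j-1)F_j$. This is clear if $j+1\ge s$. For the other values, note that $a\ge\theta_p(s-1)/\sigma$ in both cases. If $j=1$, use
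$$2(s-1)-(s-2)\sigma=4s(1-\nu)/d>0.$$
If $j=2$ and $s>3$, then $d=3$, $s<7/2$, $\sigma<10/3$ and $F_2=\sigma\theta_p$. The claim follows from $3(s-1)>6>(s-3)\sigma^2$. ∎

## Appendix B. Lower bounds

Let $v$ be piecewise polynomial of degree at most $p$, and let $\eta\ge0$. Put
$$\Xi=\gamma-\gamma_v-\eta,\qquad E(x)=\|\Xi(x,\cdot)\|_2.$$
Fix a closed cube $B$ and $c_0\in(0,1]$ such that the $2c_0$-neighborhood of $B$ is relatively compact in $\mathcal D$.

Let $\delta$ be the mesh width in Case Q, and let $\delta=N^{-1/d}$ in Case F. Define $\ell$ by $\delta=A\delta_0$, where $A$ is a large constant. We assume that $\|\Xi\|_2\le\epsilon$ and derive a contradiction. Implied constants do not depend on $A$, provided that $\delta$ is small enough in terms of $A$.

### B.1. An accurate field varies little within a simplex

**Lemma B.1.** *Let $x\in B$ and $|h|\le\delta$, and suppose that $[x,x+h]$ lies in one simplex. Write $v(x+th)=v(x)+\sum_{j=1}^pb_jt^j$, and put $\mu=1+\epsilon^{-1}\int_0^1E(x+th)\,dt$. Then $\|b_j\|^2\lesssim\mu X_j$ for all $j$.*

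*Proof.* Fix $j$ and let $\pi=\psi_{c_0\ell_j}(\cdot-x)$. For $0\le t\le1$, define
$$P(t)=\eta+\int\gamma_v(x+th,y)\pi(y)\,dy,\qquad G(t)=\int\gamma(x+th,y)\pi(y)\,dy.$$
The Cauchy–Schwarz inequality gives $\int_0^1|P-G|\lesssim\mu\epsilon\ell_j^{-d/2}=\mu X_j$. Since $\delta\le\ell_j$, Lemma A.1, (7) and Lemma A.2(c) give
$$0\le G\lesssim\ell_j^{2\nu},\qquad|G^{(2j)}|\lesssim\delta^{2j}\ell_j^{2\nu-2j}\lesssim X_j.$$

The function $P$ is a polynomial of degree at most $2p$, and all norms on such polynomials are equivalent. Hence $P(0)\lesssim\mu\ell_j^{2\nu}$. Subtracting the Taylor polynomial of $G$ of degree $2j-1$ shows likewise that the coefficient of $t^{2j}$ in $P$ is $O(\mu X_j)$.

Let $b_0=v(x)-\int v\pi$. Then $\|b_0\|^2\le P(0)$ by Jensen's inequality, and
$$P(t)=P(0)+2\sum_{i=1}^p\langle b_0,b_i\rangle t^i+\Big\|\sum_{i=1}^pb_it^i\Big\|^2.$$
With $b_i=0$ for $i>p$, we obtain for every $j$ that
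$$\Big|\sum_{|i|<j}\langle b_{j-i},b_{j+i}\rangle\Big|\lesssim\mu X_j+\sqrt\mu\,\ell_j^\nu\|b_{2j}\|.\tag{8}$$

Now choose $j$ to maximize $(4p)^{j^2}\|b_j\|^2/X_j$, and call the maximum $M$. By log-concavity, each term with $i\ne0$ in (8) has modulus at most $\|b_j\|^2/(4p)$. The left side is therefore at least $\|b_j\|^2/2\gtrsim MX_j$.

If $j>q$, then $b_{2j}=0$. If $j\le q$, then $\ell_j^\nu\|b_{2j}\|\le\ell_j^\nu\sqrt{MX_{2j}}=\sqrt MX_j$. Thus $M\lesssim\mu+\sqrt{\mu M}$, which gives $M\lesssim\mu$. ∎

If $p=1$, the leading coefficient of $P$ is $\|b_1\|^2$. Using $\pi=\psi_{c_0}(\cdot-x)$ then gives, for every $\nu\le1$ and with no assumption on $\Xi$,
$$\|v(x+h)-v(x)\|^2\lesssim|h|^2+\int_0^1E(x+th)\,dt.\tag{9}$$

### B.2. An accurate field cannot be too smooth

For $x\in B$, a unit vector $z$ and a small $l>0$, let $J_v=\partial_z(\psi_l*v)(x)$, and define $J_u$ in the same way. Put $\Upsilon(l)=l^{2\nu-2}$ if $\nu<1$, and $\Upsilon(l)=\log(1/l)$ if $\nu=1$. For $h=|h|z$, Lemma A.1 gives
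$$\|J_u\|^2=\int(\omega\cdot z)^2\hat\psi(l\omega)^2f\,d\omega+O(1),$$
$$\langle u(x+h)-u(x),J_u\rangle=\int\sin(\omega\cdot h)(\omega\cdot z)\hat\psi(l\omega)f\,d\omega+O(|h|).$$
Replacing the sine by its argument costs $O(|h|^3l^{2\nu-4})$. Hence, if $l$ and $|h|/l$ are small,
$$\|J_u\|^2\asymp\Upsilon(l),\qquad\langle u(x+h)-u(x),J_u\rangle\gtrsim|h|\Upsilon(l).\tag{10}$$

For signed measures $m,m'$ of total mass zero, $\langle\int v\,dm,\int v\,dm'\rangle=-\frac12\iint(\gamma_v+\eta)\,dm\,dm'$. Let $E_l(x)$ be the average of $E$ over the ball of radius $l$ about $x$. It follows that
$$\big|\|J_v\|^2-\|J_u\|^2\big|\lesssim l^{-2-d/2}E_l(x),\tag{11}$$
$$\big|\langle v(x+h)-v(x),J_v\rangle-\langle u(x+h)-u(x),J_u\rangle\big|\lesssim l^{-1-d/2}\{E(x)+E(x+h)\}.\tag{12}$$

### B.3. Proof of the lower bounds in Theorem 3.2

*Case Q.* Each simplex $T\subset B$ contains a ball $T'$ of radius $c\delta$ whose concentric double lies in $T$. Apply Lemma B.1 with $x\in T'$ and $h=c\delta z$, so that $b_1=c\delta\,\partial_zv(x)$. Equivalence of norms on polynomials gives
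$$\int_T\|\partial_zv\|^2\lesssim\int_{T'}\|\partial_zv\|^2\lesssim\delta^{-2}X_1\int_T(1+E/\epsilon).$$
Since $v$ is continuous, $J_v=\psi_l*\partial_zv$. Let $B'$ be a smaller cube concentric with $B$. Summing over $T$ and using Jensen's inequality, we get, for all small $l$,
$$\int_{B'}\|J_v\|^2dx\lesssim\delta^{-2}X_1=A^{-2}\ell^{2\nu-2}.\tag{13}$$
By (10) and (11), the left side is at least $l^{2\nu-2}\{c-C(\ell/l)^s\}$. Take $l$ to be a large fixed multiple of $\ell$. This contradicts (13) for large $A$.

*Case F.* The convex sets $T\cap B$ of volume at least $|B|/(2N)$ cover at least half of $B$. Each of them contains two points $x_1,x_2$ at distance $2c\delta$. For $x\in\frac12(x_1+T\cap B)$, put $h=(x_2-x_1)/2$. Then $[x,x+h]\subset T\cap B$.

These points $x$ fill a volume of at least $2^{-d-1}|B|$. For each $t\in[0,1]$, the map $x\mapsto x+th$ is almost everywhere injective and preserves volume. By averaging, there is such a point with
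$$E(x)+E(x+h)+E_L(x)+\int_0^1E(x+th)\,dt\lesssim\epsilon.\tag{14}$$
Lemmas B.1 and A.2 then give
$$\|v(x+h)-v(x)\|^2\lesssim X_1=A^{-2}\delta^2\Upsilon(L).$$

Take $l=L$ and $z=h/|h|$. The right side of (11) is $O(\Upsilon(L))$, because $L\ge\ell$. By Lemma A.2(b), the right side of (12) is $O(A^{-1}\delta\Upsilon(L))$. For large $A$, (10) and the Cauchy–Schwarz inequality now yield
$$\|v(x+h)-v(x)\|^2\ge\frac{\langle v(x+h)-v(x),J_v\rangle^2}{\|J_v\|^2}\gtrsim\delta^2\Upsilon(L).\tag{15}$$
This is a contradiction. Continuity of $v$ was not used in this case. ∎

## Appendix C. Construction of optimal fields

Let the domain be extended. Take a quasi-uniform mesh of width $\delta$, and define $\ell$ by $\delta=\delta_0$. In Case Q, $V_n$ denotes the continuous piecewise polynomials of degree at most $n$. In Case F it denotes the discontinuous ones, and continuity is restored in the last step.

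### C.1. Sums of squares

Let $\mathcal M_j$ be the set of nonzero products of $j$ hat functions, with repetitions allowed. In Case F, a hat function means a barycentric coordinate of one simplex, extended by zero. Up to normalization, $\mathcal M_j$ is the Bernstein basis of $V_j$. The coefficients of $Q\in V_j$ in this basis are therefore $O(\sup|Q|)$. Put $S_j=\sum_{m\in\mathcal M_j}m^2\le1$.

Write $Q\preceq Q'$ if $Q'-Q$ is a sum of squares of elements of $V_p$ whose supports have diameter at most $4\delta$. Call $Q$ *admissible* if
$$Q=\sum_{i,j=1}^pQ_{ij},\qquad Q_{ij}\in V_{i+j},\quad|Q_{ij}|\lesssim\sqrt{X_iX_j}.$$

**Lemma C.1.** *If $Q$ is admissible, then $Q\preceq C\big(\sum_{j\le q}X_jS_j+X_pS_p\big)$. The constant $C$ depends on $Q$ only through its admissibility constants.*

*Proof.* Factor each $m\in\mathcal M_{i+j}$ as $m'm''$, with $m'\in\mathcal M_i$ and $m''\in\mathcal M_j$. Then $\pm2m\preceq t(m')^2+(m'')^2/t$ for every $t>0$. Each factor is used a bounded number of times, so
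$$Q'\preceq C\sup|Q'|\,(tS_i+S_j/t)\qquad(Q'\in V_{i+j},\ t>0).\tag{16}$$
With $t=\sqrt{X_i/X_j}$ and $T_j=X_jS_j$, this gives $Q\preceq C\sum_{j\le p}T_j$.

It remains to remove the indices $q<j<p$. For these, $(X_j)$ is geometric, and (16) gives $T_j\preceq tT_{j+1}+C_tT_{j-1}$ for every $t>0$. We claim that
$$T_j\preceq tT_{j+1}+C_t'T_q\quad\text{for every }t>0.$$
This holds for $j=q+1$. If it holds for $j-1$, then $C_tT_{j-1}\preceq\frac12T_j+C''T_q$, and subtracting $\frac12T_j$ proves it for $j$. Descending from $j=p-1$ now gives $T_j\preceq C(T_q+T_p)$. ∎

### C.2. Proof of the upper bounds in Theorem 3.2

By (3), it suffices to construct $v$ with
$$\|\rho_v-\rho\|_2\lesssim\epsilon,\qquad\sup_x\big|\|v(x)\|^2-\rho(x,x)\big|\lesssim\epsilon.\tag{17}$$
We take $v=v_0+v_1+v_2+v_3$. The first term reproduces the covariance, and the other three correct the variance.

*Step 1: the covariance.* Let $K=2\psi-\psi*\psi$, so that $0\le\hat K\le1$ and $1-\hat K(\omega)\lesssim|\omega|^4$. Let $K_l$ denote convolution with $l^{-d}K(\cdot/l)$. Let $I_n$ be Lagrange interpolation of degree $n$, with $I_0$ denoting evaluation at barycenters.

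Put $L_1=L$ and $L_n=\ell_{n-1}$ for $2\le n\le p+1$. All of these except $L_{p+1}=1$ tend to zero. Define
$$\mathcal P_1=I_0K_\ell+(I_1-I_0)K_L,\qquad\mathcal P=\mathcal P_1+\sum_{n=2}^p(I_n-I_{n-1})K_{L_n},\qquad v_0=\mathcal Pu.$$
In Case Q we have $\mathcal P_1=I_1K_\ell$, so $v_0$ is continuous. For $l\ge\delta$, the kernel of $I_nK_l$ is bounded by $Cl^{-d}1_{\{|x-y|\le2l\}}$. Hence $\mathcal P$ is uniformly bounded in $L_2$ and in $L_\infty$, as an operator from functions on a fixed neighborhood of $\overline{\mathcal D}$ to functions on $\mathcal D$.

We have
$$\mathcal P-1=(K_\ell-1)+(I_p-1)K_\ell+\sum_{n=1}^p(I_n-I_{n-1})(K_{L_n}-K_\ell).\tag{18}$$
The term $n=1$ vanishes in Case Q and is then omitted in the rest of this step. With $[t]=\min\{1,t\}$, it follows that
$$|(\mathcal P-1)e^{i\omega\cdot x}|\lesssim[\ell|\omega|]^4+[\delta|\omega|]^{p+1}+\sum_{n\le p}[\delta|\omega|]^n[L_n|\omega|]^4.$$

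Take norms in $L_2(f^2d\omega)$, using $f^2\lesssim(1+|\omega|)^{-2s-d}$ and $s<4$. The first term contributes $O(\ell^s)$. The term with $[\delta|\omega|]^n$, where $n\le p+1$, contributes $O(\delta^nL_n^{s-n})$ if $n<s$, and $O(\delta^s\sqrt{\log(1/\delta)})$ otherwise. By Lemma A.2 and $a>0$, all these contributions are $O(\epsilon)$.

Plancherel's theorem now shows that $\mathcal P-1$, applied to $R(x-y)$ in the variable $x$, gives a function of $y$ with $L_2$ norm $O(\epsilon)$. For smooth $g$, (18) gives
$$|\mathcal Pg-g|\lesssim\Big(\ell^4+\delta^{p+1}+\sum_{n\le p}\delta^nL_n^4\Big)\|g\|_{C^{p+4}}\lesssim\epsilon\|g\|_{C^{p+4}}.$$
Let $\tilde u$ be stationary with covariance $R$. Applying $\mathcal P$ to one variable at a time, we conclude that
$$\|\rho_{v_0}-\rho\|_2\lesssim\epsilon,\qquad\|v_0(x)\|^2=\|\mathcal P\tilde u(x)\|^2+k(x,x)+O(\epsilon).\tag{19}$$

*Step 2: restoring the lost variance.* Put $U=\mathcal P_1\tilde u$ and $w_n=(I_n-I_{n-1})K_{L_n}\tilde u$. By (7) and Lemma A.2, pointwise in $x$,
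$$\|w_n\|^2\lesssim\delta^{2n}L_n^{2\nu-2n}\lesssim X_n\quad(n\ge1),\qquad|\langle U,w_n\rangle|\lesssim\delta^nL_n^{2\nu-n}\lesssim X_{n-1}\quad(n\ge2).\tag{20}$$
Let $c_\ell=\int\{1-\hat K(\ell\omega)^2\}f\,d\omega$, so that $0\le c_\ell\lesssim\ell^{2\nu}$. We claim that $\|\mathcal P\tilde u\|^2-R(0)+c_\ell$ is admissible. Expanding $\|U+\sum_{n\ge2}w_n\|^2$ gives three kinds of terms.

- The terms $\langle w_i,w_j\rangle$ with $i,j\ge2$ are admissible by (20).
- Split $\langle U,w_n\rangle$ into its interpolant of degree $n$ and a remainder. The interpolant lies in $V_n$ and is $O(X_{n-1})=O(\sqrt{X_1X_{n-1}})$. The remainder lies in $V_{n+1}$. On each simplex it equals $(1-I_n)\langle w_1,w_n\rangle$, which is $O(\sqrt{X_1X_n})$.
- The function $\|U\|^2-R(0)+c_\ell$ lies in $V_2$ and equals $2\langle I_0K_\ell\tilde u,w_1\rangle+\|w_1\|^2$. The inner product is affine on each simplex. At a vertex with offset $h$ from the barycenter, it equals
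$$\int\{\cos(\omega\cdot h)-1\}\hat K(\ell\omega)\hat K(L\omega)f\,d\omega=O(\delta^2L^{2\nu-2})=O(X_1).$$

This proves the claim.

Let $Y$ be an independent stationary Gaussian field with covariance $\psi(h/\ell)/\psi(0)$. Put $v_1=\sqrt{c_\ell}\,I_1Y$ in Case Q and $v_1=\sqrt{c_\ell}\,I_0Y$ in Case F. The function $\|v_1\|^2-c_\ell$ vanishes in Case F. In Case Q it lies in $V_2$ and is $O(\ell^{2\nu}\delta^2/\ell^2)=O(X_1)$.

*Step 3: lowering the variance.* Fix $g\in C_c^\infty(\mathbb R^d)$ equal to one on the ball of radius 4, and let $M\ge1$ be a constant. For $m\in\mathcal M_j$ with $j\le q$, choose $x_m$ in the support of $m$. Put
$$g_m=g\Big(\frac{\cdot-x_m}{M^{1/\nu}\ell_j}\Big),\qquad y_j=MX_j\sum_{m\in\mathcal M_j}m^2Z_{g_m},\qquad v_2=-\sum_{j\le q}y_j.$$
Since $\ell_j\to0$ for $j\le q$, these are well defined for small $\delta$. The paths of $y_j$ lie in $V_{2j}\subset V_p$. By (6) and Lemma A.2(a),
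$$\|y_j\|^2\lesssim M^2X_j^2(M^{1/\nu}\ell_j)^{-2\nu}=X_{2j},\tag{21}$$
with a constant independent of $M$.

On the support of $m$, the operator $\mathcal P_1$ uses only points within $2\delta+L\le3\ell_j$ of $x_m$. Hence $\langle\mathcal P_1u,Z_{g_m}\rangle=\mathcal P_1g_m=1$ there, and $\langle\mathcal P_1u,y_j\rangle=MX_jS_j$.

The first bound in (20) also holds with $u$ in place of $\tilde u$, because $k$ contributes only $O(\delta^{2n})$. Together with (21), this shows that all other variance terms involving $v_2$ are admissible. By (19) and Step 2,
$$\|v_0+v_1+v_2\|^2=\rho(x,x)-2M\sum_{j\le q}X_jS_j+Q+O(\epsilon),$$
where $Q$ is admissible with constants independent of $M$.

*Step 4: filling the gap.* By Lemma C.1, we can fix $M$ so that
$$2M\Big(\sum_{j\le q}X_jS_j+X_pS_p\Big)-Q=\sum_i\pi_i^2,$$
where the $\pi_i\in V_p$ have supports of diameter at most $4\delta$. Let $v_3=\sum_i\xi_i\pi_i$, with new independent standard normal variables $\xi_i$. Then
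$$\|v(x)\|^2=\rho(x,x)+2MX_pS_p+O(\epsilon).$$
Since $X_p=\epsilon$, the second bound in (17) holds.

*Step 5: the corrections preserve the covariance.* The covariance of $v_1$ is $O(\ell^{2\nu})$ and has range $O(\ell)$. That of $v_3$ is $O(X_1)$ and has range $4\delta$. Their $L_2$ norms are thus $O(\ell^s)$ and $O(X_1\delta^{d/2})$, and both are $O(\epsilon)$. Next,
$$\langle y_j(x),v_0(y)\rangle=MX_j\sum_mm(x)^2\,\mathcal Pg_m(y)$$
has $L_2$ norm $O(X_j\ell_j^{d/2})=O(\epsilon)$.

For $\zeta\in L_2(\mathcal D)$, we have $\int\zeta y_j=MX_jZ_G$, where $G(y)=\int\zeta(x)\sum_mm(x)^2g_m(y)\,dx$. This kernel and its image under $\ell_j^4\Delta_y^2$ are bounded and have range $O(\ell_j)$. Hence
$$\|G\|_2+\ell_j^4\|\Delta^2G\|_2\lesssim\ell_j^d\|\zeta\|_2.$$
By (6), the covariance operator of $y_j$ has norm $O(X_{2j}\ell_j^d)$. By (21), its trace is $O(X_{2j})$. Its Hilbert–Schmidt norm is therefore $O(X_{2j}\ell_j^{d/2})=O(\epsilon)$.

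The covariance operator of $v_2$ is dominated by $q$ times the sum of these operators. Together with (19), this proves (17) and completes Case Q.

*Step 6: continuity in Case F.* Shrink every simplex about its barycenter by a factor $t<1$. The shrunken simplices, together with the frusta between old and new facets, form a polytopal complex. Triangulating it without new vertices gives $O(\delta^{-d})$ simplices, uniformly in $t$.

Let $v^t$ be the continuous field of degree $p$ that equals $v$ on the shrunken simplices and vanishes at all other Lagrange nodes. Its variance is bounded uniformly in $t$, because the bounds on Lagrange basis functions are affine invariant. Hence $\gamma_{v^t}\to\gamma_v$ in $L_2$ as $t\to1$. Taking $\delta\asymp N^{-1/d}$ completes the proof. ∎

## Appendix D. The boundary and the critical smoothness

*Proof of the lower bound in Theorem 3.3.* By Theorem 3.2, it suffices to prove the bound $\delta^{2\nu+1/2}$ for $\nu<1/2$. For the field in Lemma A.1, $\int\rho(x,y)\,dy$ is constant. Thus $\int\gamma(x,y)\,dy$ equals $|\mathcal D|\rho(x,x)$ plus a constant. The function $\int(\gamma_v+\eta)(x,y)\,dy$ is piecewise quadratic. Hence $\|\Xi\|_2$ is at least a constant times the $L_2$ distance from $\rho(x,x)$ to $V_2(\mathcal T_\delta)$.

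Consider a relative interior point of a facet, and let $\bar y$ be the mirror image of $y$ in that facet. Near this point, reflection and the proof of Lemma A.1 show that $\rho(x,y)-R(x-y)-R(x-\bar y)$ is smooth up to the boundary. On a nearby simplex $T$ with a face in the facet, we therefore have
$$\rho(x,x)=\text{constant}-c\,\mathrm{dist}(x,\partial\mathcal D)^{2\nu}+o(\delta^{2\nu}).$$
The distance is a barycentric coordinate times a number of order $\delta$. By affine invariance, every quadratic differs from $\rho(x,x)$ by at least $c'\delta^{2\nu}|T|^{1/2}$ in $L_2(T)$. These simplices have total volume of order $\delta$, which proves the bound. ∎

*Proof of the upper bound in Theorem 3.3.* We use two facts about bounded convex domains. First, the Neumann Laplacian is $H^2$-regular (Grisvard, 1985, Theorem 3.2.1.3). Second, for $t\le1$ its heat kernel satisfies
$$\mathsf p_t(x,y)\lesssim t^{-d/2},\qquad|\nabla_x\mathsf p_t(x,y)|\lesssim t^{-(d+1)/2}e^{-|x-y|^2/(ct)}$$
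(Wang and Yan, 2010, Theorem 1.2 and (3.9)). Taking $t=1/\lambda$ gives
$$\sum_{\lambda_j\le\lambda}\big\{e_j(x)^2+\lambda^{-1}|\nabla e_j(x)|^2\big\}\lesssim\lambda^{d/2}\qquad(\lambda\ge1).\tag{22}$$

Put $\ell=\delta^{4/(d+4)}$ and $\epsilon=\ell^s=\delta^2\ell^{2\nu-2}$. We use a finite range decomposition, following Bauerschmidt (2013). Choose a real even Schwartz function $\zeta$, with $\hat\zeta$ supported in $[-1,1]$ and $\int_0^\infty t^{2\nu+d}\zeta(t)^2\,dt/t=1$. For $\xi\ge\sqrt{\lambda_2}$,
$$\phi_0(\xi)=\int_0^\infty t^{2\nu+d}\zeta(t\xi)^2b(\xi)\,\frac{dt}t,\qquad b(\xi)=\tau^{-2}(1+\kappa^2/\xi^2)^{-\alpha}.$$
Set $b(0)=0$. Let $b_t=b$ for $t\ge\ell$, and $b_t=\tau^{-2}$ for $t<\ell$. Replacing $b$ by $b_t$ changes the integral by
$$O\big(\xi^{-2-2\nu-d}[\ell\xi]^{2\nu+d}\big)=O(\epsilon\,\xi^{-2-d/2}).$$
Since $d<4$, (22) gives, uniformly on $\mathcal D\times\mathcal D$,
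$$\gamma=\int_0^\infty\gamma_{z_t}\frac{dt}t+O(\epsilon),\qquad z_t=t^{\nu+d/2}b_t^{1/2}(H)\zeta(tH)\mathcal W.$$
We approximate each $z_t$ separately and integrate the covariance matrices of the weights against $dt/t$.

By (22) and $H^2$-regularity,
$$\sup_x\|z_t\|\lesssim t^\nu,\qquad\sup_x\|\nabla z_t\|\lesssim t^{\nu-1},\qquad\int\|\nabla^2z_t\|^2\lesssim t^{2\nu-4}.$$
The left sides decay faster than any power as $t\to\infty$. For $d\le3$, the interpolation estimate $\int_T\|z-I_1z\|^2\lesssim\delta^4\int_T\|\nabla^2z\|^2$ holds. It gives
$$\|\gamma_{z_t}-\gamma_{I_1z_t}\|_2\lesssim t^{2\nu}[\delta/t]^2.\tag{23}$$
For $t\ge\ell$ we use $I_1z_t$, at a total cost of $O(\epsilon)$.

For $t<\ell$ we use $\hat z_t=I_1(\varsigma_tY)$, where $\varsigma_t(x)=\|z_t(x)\|$ and $Y$ is as in Step 2 of Appendix C. The covariances of $z_t$ and $\hat z_t$ are $O(t^{2\nu})$ and have range $O(\ell)$. Also,
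$$\|\hat z_t\|^2=(I_1\varsigma_t)^2+O(t^{2\nu}\delta^2/\ell^2).$$
After integration over $t<\ell$, these covariances and this remainder contribute $O(\epsilon)$ to (3).

It remains to bound $D_t=\varsigma_t^2-(I_1\varsigma_t)^2$. By finite propagation speed, $\varsigma_t$ is constant at distance more than $t$ from the boundary. Thus $D_t$ is supported in a boundary strip of width $t+\delta$. For $t\le\delta$, this gives $\|D_t\|_2\lesssim t^{2\nu}\delta^{1/2}$.

For $t>\delta$, convexity and (5) give
$$\|I_1z_t\|^2\le(I_1\varsigma_t)^2\le I_1(\varsigma_t^2)\le\|I_1z_t\|^2+C\delta^2t^{2\nu-2}.$$
Hence $|D_t|\lesssim t^\nu\|z_t-I_1z_t\|+\delta^2t^{2\nu-2}$.

The kernel $\Psi$ of $\zeta(tH)$ has range $t$, and $\|\Psi(\cdot,y)\|_{H^2}^2\lesssim t^{-4-d}$ by (22) and $H^2$-regularity. When $x$ lies in the boundary strip of width $3t$, only a set of $y$ of volume $O(t)$ contributes. The integral of $\|\nabla^2z_t\|^2$ over that strip is therefore $O(t^{2\nu-3})$. It follows that $\|D_t\|_2\lesssim\delta^2t^{2\nu-3/2}$. Finally,
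$$\int_0^\ell\|D_t\|_2\frac{dt}t\lesssim\delta^{2\nu+1/2}+\delta^2\log(1/\delta)\lesssim\delta^{2\nu+1/2}+\epsilon.\qquad∎$$

*Proof of Theorem 3.4.* It suffices to prove the upper bound for quasi-uniform meshes and the lower bound for arbitrary meshes.

For the upper bound, take $v=I_1u$. If $\mathcal O=\mathcal D$, use the preceding decomposition with $b_t=b$ for all $t$. Integrating (23) over $t\le1$ gives $O(\delta^2\log(1/\delta))$, and rapid decay gives $O(\delta^2)$ for $t>1$. If the domain is extended, Lemma A.1 gives
$$|\rho_v-\rho|\lesssim\delta^2+\int[\delta|\omega|]^2f\,d\omega\lesssim\delta^2\log(1/\delta).$$

For the lower bound, let $\delta=N^{-1/d}$ and $L=\delta^{1/4}$. Suppose that $\|\Xi\|_2\le\epsilon:=A^{-1}\delta^2\log(1/\delta)$, and choose $x$ and $h$ as in (14). By (9),
$$\|v(x+h)-v(x)\|^2\lesssim\delta^2+\epsilon.$$
With $l=L$, the right sides of (11) and (12) are $o(1)$ and $o(\delta)$, respectively. The argument for (15) therefore gives $\|v(x+h)-v(x)\|^2\gtrsim\delta^2\log(1/\delta)$. This is a contradiction for large $A$. ∎

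## Appendix E. Proof of Theorem 4.1

Put $\ell=\delta^{4/(d+4-2\nu)}\ge\delta$ and $\epsilon=\ell^{\nu+d/2}=\delta^2\ell^{2\nu-2}$. We must show that the best error has order $\epsilon$.

On $\mathcal D\times\mathcal D$ we have $\gamma(x,y)\asymp|x-y|^{2\nu}$. The upper estimate follows from Lemma A.1. For the lower one, apply (6) to a bump $g$ of width $c|x-y|$ with $g(x)=1$ and $g(y)=0$.

*Upper bound.* With the notation of Appendix C, take $v=I_1(K_\ell u+\sqrt{c_\ell}\,Y)$. Before interpolation, the covariance has the form $R_\ell(x-y)+k(x,y)+O(\ell^4)$, where $R_\ell(0)=R(0)$ and $|R_\ell-R|\lesssim\ell^{2\nu}$. The second derivatives of this covariance are $O(\ell^{2\nu-2})$, so interpolation changes it by $O(\epsilon)$.

Since $f$ is a symbol of order $-2\nu-d$, we have $|\nabla^4R(h)|\lesssim|h|^{2\nu-4}$ (Stein, 1993, Section VI.4). The moments of $K$ of orders one to three vanish. Taylor's formula thus gives $|R_\ell-R|(h)\lesssim\ell^4|h|^{2\nu-4}$ for $|h|\ge4\ell$. With $h=x-y$, we obtain
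$$|\sqrt\gamma-\sqrt{\gamma_v}|\lesssim\begin{cases}\ell^\nu,&|h|\le4\ell,\\ \epsilon|h|^{-\nu}+\ell^4|h|^{\nu-4},&|h|>4\ell.\end{cases}$$
As $\nu<d/2<4-\nu$, the right side has $L_2$ norm $O(\epsilon)$. The bound follows because $\Phi$ is Lipschitz.

*Lower bound.* Suppose that $\|\chi-\chi_v\|_2\le c\epsilon$ for a small constant $c$. We first reduce to bounded $\gamma_v$. Choose $y_0$ with $\|(\chi-\chi_v)(\cdot,y_0)\|_2\lesssim c\epsilon$, and subtract $v(y_0)$ from $v$.

Consider a simplex on which some nodal value has norm above a constant $C_0$. Then $\|v\|\ge C_0/2$ on the part where the hat function of the largest nodal value is at least $3/4$. For large $C_0$, we have $\chi_v(\cdot,y_0)\le\frac12\inf\chi$ on that part. Such simplices therefore have total volume $O(c^2\epsilon^2)$. Replacing all nodal values of norm above $C_0$ by zero changes $\chi_v$ by $O(c\epsilon)$ in $L_2$.

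We may thus assume that $\gamma_v\le4C_0^2$. Then both $D=\sqrt\gamma-\sqrt{\gamma_v}$ and $\Xi=\gamma-\gamma_v$ have $L_2$ norm $O(c\epsilon)$. Take $l=\ell$ in the definition of $J_v$. Using (9) in the derivation of (13) gives
$$\delta^2\int_{B'}\|J_v\|^2dx\lesssim\delta^2+c\epsilon.\tag{24}$$
On the other hand, $|\Xi|\le2\sqrt\gamma|D|+D^2$, so
$$\int_{B'}\big|\|J_v\|^2-\|J_u\|^2\big|\,dx\lesssim\ell^{-2-d}\iint_{|x-y|\le\ell}|\Xi|\lesssim\ell^{-2-d}\big(\ell^{\nu+d/2}c\epsilon+c^2\epsilon^2\big)\lesssim c\,\ell^{2\nu-2}.$$
By (10), for small $c$ the left side of (24) is at least a fixed multiple of $\delta^2\ell^{2\nu-2}=\epsilon$. Since $\delta^2=o(\epsilon)$, this contradicts (24) when $c$ is small enough. ∎
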